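\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Sig{\Sigma}
\def\T{{\intercal}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\arccosh}{arccosh}
\newcommand{\av}[1]{\langle #1\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{condition}{Condition}[section]

\title{\bf Transfer Learning in Gaussian Graphical Models from Auxiliary Studies Smaller than the Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Edge detection in a target Gaussian graphical model with $p$ nodes and degree below $s$ is studied when each of $K$ auxiliary studies has only $m\le s$ observations. The auxiliary models obey the conditional independences of the target, and their divergence matrices have spectral radius at most $h$. The goal is to find, without false discoveries, every edge whose mean or root mean square strength over the auxiliary studies is at least $\kappa\le1/s$. A higher-order debiasing procedure is proposed, and the variance it adds at each order is shown to be unavoidable. Suppose that $h^{J+1}\ll\kappa\ll h^J$ for a fixed $J\ge2$, $m\ge5J$, $s$ is large, $p\ge s^2$, and candidate neighborhoods of size $s$ are given. Then the minimax number of studies is determined up to constants, and each study is worth $m(m/s)^{J-1}$ observations. Unknown neighborhoods cost at most a further factor $s$ in $K$. For fixed $h$, $\kappa=s^{-b}$ and $m\gg\log s$, the logarithm of the minimax number of studies for an unknown graph is an explicit multiple of $\log s\,\log(s/m)$ up to an error $O(\log s)$, provided that $s^2\le p\le e^s$ and the target has $s\log^4\!s\,\log p$ observations. Polynomially many studies then suffice if and only if $m\asymp s$. A polynomial-time algorithm attains the leading constant when $m$ is a power of $s$ below one. For small $h$ and sufficiently weak edges, a second transition is located near $sh^m=1$.
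\end{abstract}

\noindent{\it Keywords:} Divergence matrix, higher-order debiasing, incidental parameters, meta learning, minimax lower bound.

\section{Introduction}
The edges of a Gaussian graphical model (GGM) are the nonzero off-diagonal entries of its precision matrix. Tests for single edges and for all edges simultaneously are well developed for one study \citep{Liu13,Ren15}, but $n$ observations cannot reveal entries much smaller than $n^{-1/2}$. Weaker edges have to be found with the help of related tissues, subjects or experiments.

\citet{LCL} introduced transfer learning for GGMs. They measure the distance between an auxiliary model and the target by a divergence matrix of size $h$, and their rates involve the auxiliary sample sizes only through the total $n_{\mathcal A}$. For $\ell_1$-bounded divergence, their entrywise rate contains the term $n^{-1/2}\wedge h$, which no amount of auxiliary data removes. Below this level the value of a target entry cannot be transferred. Its presence may still be, if the studies have a common zero pattern. Shared structure of this kind is the biological motivation of their work, and it also underlies joint estimation of graphs \citep{Guo11,Danaher14}. \citet{ZMK} study transfer under the different assumption that most entries are equal across studies.

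There are two established ways to use a common zero pattern. The first fits a model within each study. For $K$ studies of size $m$ and sparsity $s$, \citet{RKFL} obtain optimal tests for the mean and for the root mean square strength of an edge. They require $m\gg s^2(K+\log p)^2/K$ and $m\gg s^2(K+\log p)^2$, respectively. The second way pools all observations. \citet{ZZH} show that this works for any $m$, under an incoherence condition and when the bias of pooling is small relative to the weakest edge. That bias does not decrease with $K$, because averaging covariance matrices destroys the zeros of their inverses.

Neither approach applies when the studies are too small to be fitted and too heterogeneous to be pooled. This is an incidental parameter problem \citep{NS48} with more nuisance parameters per study than observations. This paper determines how much such a study is worth.

\subsection{Model set-up}
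We observe $n$ i.i.d.\ vectors from the target distribution $N(0,\Sig)$ on $\R^p$. For $k=1,\dots,K$, we also observe $m$ i.i.d.\ vectors from $N(0,\Sig^{(k)})$. All samples are independent, and $n_{\mathcal A}=Km$. Write $\Omega=\Sig^{-1}$ and $\Omega^{(k)}=\{\Sig^{(k)}\}^{-1}$. The divergence matrices of \citet{LCL} are $\Delta^{(k)}=\Omega\Sig^{(k)}-I$. Fix $M\ge2$. For $3\le s\le p$ and $0<h\le1/2$, the parameter space $\mathbb H(s,h)$ is defined by three requirements.
\begin{itemize}
\item[(H1)] Each column of $\Omega$ has at most $s$ nonzero entries, and the eigenvalues of $\Sig$ lie in $[1/M,M]$.
\item[(H2)] If $\Omega_{ij}=0$, then $\Omega^{(k)}_{ij}=0$ for every $k$.
\item[(H3)] The eigenvalues of each $\Delta^{(k)}$ lie in $[-h,h]$. Equivalently, $(1-h)\Sig\preceq\Sig^{(k)}\preceq(1+h)\Sig$.
\end{itemize}
Requirement (H3) is weaker than the $\ell_1$ bound of \citet{LCL}. Requirement (H2) is not part of their model. It is what makes auxiliary evidence for an edge valid for the target.

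Write $\av{a_k}=K^{-1}\sum_ka_k$. For $r\in\{1,2\}$, the strength of a pair $i<j$ is
\[
\omega_r(i,j)=\big|\av{(\Omega^{(k)}_{ij})^r}\big|^{1/r}.
\]
The case $r=1$ suits edges with a conserved sign, and $r=2$ allows the sign to vary. A procedure \emph{succeeds} if it reports every pair with $\omega_r(i,j)\ge\kappa$ and no pair with $\Omega_{ij}=0$. Its failure probability therefore bounds its false discovery rate (FDR) for the target graph. Procedures may depend on $(s,h,\kappa,M)$.

Let $K^*_r$ be the least $K_0\ge1$ such that, for every $K\ge K_0$, some procedure succeeds with probability at least $0.9$ throughout $\mathbb H(s,h)$. Define $K_r^\circ$ in the same way when candidate neighborhoods $S_i\supseteq\supp(\Omega_i)$ with $|S_i|\le s$ are given. Clearly $K_r^\circ\le K_r^*$.

\subsection{Our contributions}
Two quantities govern the results:
\[
m_J=m\Big(\frac ms\Big)^{J-1}\quad\text{and}\quad\theta(h)=\frac{h}{1+\sqrt{1-h^2}}=e^{-\arccosh(1/h)}\in[h/2,h].
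\]

First, we find the effective size of a small study. Fix $J\ge2$. For large $s$, $5J\le m\le s$, $p\ge s^2$, $\kappa\le1/s$ and $h^{J+1}\ll\kappa\ll h^J$, Corollary \ref{cor1} gives
\[
K_r^\circ\asymp\frac{\log p}{(m_J\kappa^2)^r},\qquad K_r^\circ\le K_r^*\lesssim sK_r^\circ .
\]
For $r=1$ and given neighborhoods, the threshold is $n_{\mathcal A}(m/s)^{J-1}\kappa^2\asymp\log p$. Each further factor $h$ of resolution thus discounts every auxiliary observation by $m/s$.

Second, our bounds allow $J$ to grow, so they cover heterogeneity that does not vanish. For fixed $h$, $\kappa=s^{-b}$ with $b\ge1$, and $\log s\ll m\le s$, Corollary \ref{cor2} gives
\[
\log K_r^*=\frac{rb}{\arccosh(1/h)}\,\log s\,\log\frac sm+O(\log s)
\]
under the conditions on $n$ and $p$ stated in the abstract. An algorithm with running time polynomial in the size of the data attains this with remainder $O(\log s\log\log s)$.

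Third, we treat studies too small for the above construction. For small $h$ and $\kappa$, Theorem \ref{thm4} places $\log K_2^*$ between $s(ch)^m$ and $s(16h)^{m-1}$, up to logarithmic terms and factors.

The estimator builds on known ideas. Unbiased estimation of a polynomial approximation to an inverse covariance matrix appears in higher-order influence functions \citep{Robins08} and in \citet{KV18}, which is the closest work technically. For one sample of size $m$ in dimension $s$, \citet{KV18} bound the variance of the order-$J$ term by $J^{O(J)}s^{J-1}/m^J$, and they prove a sample size lower bound at fixed accuracy. With many studies one must know how little information a single study carries, far below the level at which that study alone becomes useless. Our main technical result, Lemma \ref{lem-key}, bounds this information at every order, and it matches our variance bound within $C^J$. It is proved by applying the estimator's own $U$-statistic to the transposed data matrix, which exchanges the roles of $m$ and $s$.

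\subsection{Organization and notation}
Section \ref{sec2} treats given neighborhoods and Section \ref{sec3} treats an unknown graph. Section \ref{sec4} gives the lower bound and the minimax rates. Section \ref{sec5} concerns very small studies, and Section \ref{sec6} lists what remains open. All proofs are in the Appendix.

For a matrix $A$, $A_i$ is its $i$-th column, $A_{SS}$ is a principal submatrix, $\|A\|$ is the spectral norm and $\|A\|_F$ is the Frobenius norm. Let $(R)_l=R(R-1)\cdots(R-l+1)$, and let $[y]_\tau$ be the projection of $y$ onto $[-\tau,\tau]$. Positive constants $c,C,C_0,\dots$ depend only on $M$ unless stated otherwise.

\section{Edge detection given candidate neighborhoods}\label{sec2}
\subsection{Rationale and moment equations}
If $S$ contains $j$ and $\supp(\Omega_i)$, then (H2) and $\Sig^{(k)}\Omega_i^{(k)}=e_i$ give
\begin{equation}\label{eq-local}
\Omega^{(k)}_{ij}=\big[(\Sig^{(k)}_{SS})^{-1}\big]_{ij}.
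\end{equation}
For a pilot estimate $\widetilde\Sig$, put $\Gamma^{(k)}=\widetilde\Sig_{SS}^{-1/2}\Sig^{(k)}_{SS}\widetilde\Sig_{SS}^{-1/2}$. Then $\Gamma^{(k)}-I$ is a symmetrized local divergence matrix. Suppose that its norm is at most $\bar h\le 3/4$. Let $T_{J+1}$ be the Chebyshev polynomial of degree $J+1$, and define $q_J(x)=\sum_{l=0}^Ja_lx^l$ by
\begin{equation}\label{eq-cheb}
1-(1-x)q_J(x)=T_{J+1}(x/\bar h)/T_{J+1}(1/\bar h).
\end{equation}
The matrix $q_J(I-\Gamma^{(k)})$ approximates $\{\Gamma^{(k)}\}^{-1}$ with error $O(\theta(\bar h)^{J+1})$. It has an unbiased estimator even when $m<|S|$.

\subsection{The higher-order debiasing algorithm}
Let $5J\le m\le s$, and let $d\ge s$ bound the sizes of the sets $S$ in use. Split each auxiliary study into five folds, each made of $J$ groups of $\lfloor m/(5J)\rfloor$ observations.

\underline{Step 1}. Choose one of two pilots.
\begin{itemize}
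\item[(a)] $\widetilde\Sig$ is the target sample covariance matrix, and $\bar h=h\{1+1/(2J)\}$.
\item[(b)] $\widetilde\Sig$ is the pooled sample covariance matrix of the fifth folds, and $\bar h=4h$.
\end{itemize}

\underline{Step 2}. For study $k$, let $W_1,\dots,W_J$ be the sample covariance matrices of the vectors $\widetilde\Sig_{SS}^{-1/2}x_S$ in the groups of the first fold. Put $U_0=I$ and
\begin{equation}\label{eq-U}
U_l=\frac1{(J)_l}\sum_{b_1,\dots,b_l\ \rm distinct}(I-W_{b_1})\cdots(I-W_{b_l}),\qquad
\widehat\Omega^{(k)}=\widetilde\Sig_{SS}^{-1/2}\Big(\sum_{l=0}^Ja_lU_l\Big)\widetilde\Sig_{SS}^{-1/2}.
\end{equation}
Compute $\check\Omega^{(k)}$ in the same way from the second fold.

\underline{Step 3}. Let $Y_k=\widehat\Omega^{(k)}_{ij}$ if $r=1$, and $Y_k=\widehat\Omega^{(k)}_{ij}\check\Omega^{(k)}_{ij}$ if $r=2$. For large constants $C_1$ and $C_2$, put
\[
v=C_1^Jm^{-1}(d/m)^{J-1},\qquad\tau=C_2(v/\kappa)^r .
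\]
The \emph{test of $(i,j)$ on $S$} rejects if $|\av{[Y_k]_\tau}|\ge(\kappa/2)^r$.

\medskip
Sample covariance matrices are uncentered throughout. For $J=1$ and $\bar h\to0$, (\ref{eq-U}) is the one-step debiased estimator of \citet{JvdG} and \citet{LCL}. For $B\subseteq\{1,\dots,J\}$, the sum $\Pi(B)$ of the products over all orderings of $B$ satisfies $\Pi(B)=\sum_{b\in B}(I-W_b)\Pi(B\setminus\{b\})$. As in color coding \citep{AYZ}, Step 2 therefore takes $O(J2^J)$ matrix products.

\subsection{Theoretical guarantee}
\begin{condition}[Pilot at level $t$]\label{cond}
For a large constant $C$, either pilot (a) is used and $n\ge CJ^2t/h^2$, or pilot (b) is used, $h\le1/8$ and $n_{\mathcal A}\ge Ct/h^2$.
\end{condition}

Write $\theta=\theta(h)$ and $\bar\theta=\theta(\bar h)$. The derivative of $\log\theta$ in $\log h$ is $(1-h^2)^{-1/2}$, which is below $2$ on $(0,3/4]$. Hence pilot (a) gives $\bar\theta^{J+1}\le e^2\theta^{J+1}$. Pilot (b) needs no target data and gives $\bar\theta\le4h$.

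\begin{theorem}[Given neighborhoods]\label{thm1}
Let $J\ge1$, $5J\le m\le s$ and $C_0\bar\theta^{J+1}\le\kappa\le1/s$ for a large constant $C_0$. Assume Condition \ref{cond} at level $s+\log p$. Take $d=2s$, and report $(i,j)$ if its test on $S_i\cup S_j$ rejects. If
\[
K\ge C^J\frac{\log p}{(m_J\kappa^2)^r},
\]
then this procedure succeeds with probability at least $1-p^{-4}$ for every model in $\mathbb H(s,h)$.
\end{theorem}

\section{Edge detection with an unknown graph}\label{sec3}
We give two procedures. The \emph{exhaustive rule} is of the type used by \citet{BMS} and \citet{MVL}. It takes $d=3s$. It reports $(i,j)$ if for every set $A$ with $|A|\le s$ there is a set $B$ with $|B|\le s$ such that the test of $(i,j)$ on $\{i,j\}\cup A\cup B$ rejects.

The \emph{screening algorithm} runs a forward regression for all studies jointly, although no single regression can be fitted. Put
\[
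L=\log(1/\kappa),\quad R=\lceil C_3L\rceil,\quad d=2(1+Rs),\quad J_0=\lceil rJ/2\rceil,\quad V=(C_4d/m)^{J_0},\quad\xi=\kappa^r/(C_5s),
\]
with large constants $C_3,C_4,C_5$. For each node $i$, start from $S=\{i\}$ and repeat the following steps $R$ times.

\underline{Step 1}. Compute $\widehat\Omega^{(k)}$ and $\check\Omega^{(k)}$ on $S$, with $q_{J_0}$ in place of $q_J$. Take one observation $x$ from the third fold of study $k$ and one observation $x'$ from the fourth. For $l\notin S$, put
\[
Y_{k,l}=\big(x_lx_S^\T\widehat\Omega^{(k)}_i\big)\big(x'_l(x'_S)^\T\check\Omega^{(k)}_i\big),\qquad\widehat G_l=\av{[Y_{k,l}]_{2V^2/\xi}} .
\]

\underline{Step 2}. Add to $S$ the $s$ indices with the largest $\widehat G_l$, or all remaining indices if fewer are left.

\medskip
Call the resulting set $\widehat S_i$. The algorithm reports $(i,j)$ if its order-$J$ test on $\widehat S_i\cup\widehat S_j$ rejects.

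\begin{theorem}[Unknown graph]\label{thm2}
Let $J\ge1$, $5J\le m\le s$ and $C_0\bar\theta^{J+1}\le\kappa\le1/s$. For every model in $\mathbb H(s,h)$, success has probability at least $1-p^{-4}$ in each of the following cases.

(i) The exhaustive rule is used, Condition \ref{cond} holds at level $s\log p$, and
\[K\ge C^Js\log p/(m_J\kappa^2)^r.\]

(ii) The screening algorithm is used, Condition \ref{cond} holds at level $sL\log p$, and
\[K\ge(CL)^{2J+1}s^5\log p/(m_J\kappa^2)^r.\]
In case (ii), the number of arithmetic operations is polynomial in $(n,p,K)$.
\end{theorem}

\section{Minimax optimal rates}\label{sec4}
The next theorem shows that no procedure avoids the discount $(m/s)^{J-1}$.

\begin{theorem}[Minimax lower bound]\label{thm3}
Let $J\ge2$, $s\ge8J$, $1\le m\le s$, $p\ge16s$ and $\kappa\le\theta^J/8$. Suppose that
\[
16\log p\le K\le c^J\log(p/s)\Big\{m\Big(\frac{m+J}{s}\Big)^{J-1}\kappa^2\Big\}^{-r}.
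\]
Then, whatever the target sample size, every procedure succeeds with probability at most $0.6$ for some model in $\mathbb H(s,h)$. This holds even if candidate neighborhoods are given.
\end{theorem}

\begin{corollary}[Effective size of a study]\label{cor1}
Fix $J\ge2$. There are constants $c_J,C_J$ such that the following holds for every $n$. If $s\ge C_J$, $5J\le m\le s$, $p\ge s^2$ and $C_Jh^{J+1}\le\kappa\le\min(c_Jh^J,1/s)$, then
\[
c_J\frac{\log p}{(m_J\kappa^2)^r}\le K_r^\circ\le C_J\frac{\log p}{(m_J\kappa^2)^r},\qquad K_r^\circ\le K_r^*\le C_JsK_r^\circ .
\]
\end{corollary}

\begin{corollary}[Fixed heterogeneity]\label{cor2}
Fix $h\in(0,1/2]$ and $b\ge1$, and let $s\to\infty$. Suppose that $\kappa=s^{-b}$, $s^2\le p\le e^s$ and $n\ge s\log^4\!s\,\log p$. Uniformly over $C\log s\le m\le s$,
\begin{equation}\label{eq-plateau}
\log K_r^*=\frac{rb}{\arccosh(1/h)}\,\log s\,\log\frac sm+O(\log s),
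\end{equation}
where the constants depend on $(h,b,M)$. The screening algorithm succeeds with probability at least $1-p^{-4}$ once $\log K$ exceeds the first term by $C\log s\log\log s$.
\end{corollary}

In this setting $K_r^*=s^{O(1)}$ if and only if $s/m$ is bounded. For example, studies of size $s^{0.99}$ are needed in superpolynomial number. Comparing $r=1$ with $r=2$ shows that allowing the signs to vary squares the required number, up to polynomial factors.

\begin{remark}[FDR criterion]\label{rem}
The superpolynomial cost is not caused by forbidding all errors. In the setting of Corollary \ref{cor2}, let $b>1$ and $K\ge16$. Suppose that, throughout $\mathbb H(s,h)$, a procedure has FDR at most $0.01$ and misses in expectation at most $1\%$ of the edges of strength at least $\kappa$. Then $\log K$ is at least the right side of (\ref{eq-plateau}) with $b-1$ in place of $b$.
\end{remark}

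\section{Very small studies}\label{sec5}
The estimator (\ref{eq-U}) needs $m\ge5J$. For smaller studies the cost is governed by $sh^m$.

\begin{theorem}[The second transition]\label{thm4}
The following bounds hold for every $n$.

(i) If $2\le m\le s$, $h\le1/32$ and $\kappa\le\min(h,1/s)$, then
\[
\log K_2^*\le C\big\{s(16h)^{m-1}+\log(1/\kappa)\big\}\log s+\log\log p .
\]

(ii) If $m\ge1$ and $\kappa\le(ch)^{m+2}$ for a small constant $c$, then for $r\in\{1,2\}$,
\[
\log K_r^\circ\ge s(ch)^m-Cm\log(1/h).
\]
\end{theorem}

To illustrate, let $h=s^{-a}$ and $\kappa=s^{-b}$ with $a>0$ and $b>1+2a$, let $m\ge2$ be fixed, and let $p\le e^s$. If $m<1/a$, then $K_2^*$ is exponential in a power of $s$. If $m\ge1+1/a$, it is at most $\exp\{O(\log^2s)\}$. The critical study size is thus located to within one observation.

\section{Discussion}\label{sec6}
Under a common zero pattern, auxiliary data can reveal edges far weaker than the divergence between the studies. The total auxiliary sample size then no longer measures their value. A study with $m\le s$ observations is discounted by a power of $m/s$, and the power is set by $\log\kappa/\log\theta(h)$.

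Several questions are left open. For fixed $J$, we do not know whether the factor $s$ between our bounds for $K_r^\circ$ and $K_r^*$ is needed. The exponents $m-1$ and $m$ in Theorem \ref{thm4} differ, and the procedure behind its upper bound uses exhaustive search. Our procedures require $(s,h,\kappa,M)$ and assume that every auxiliary study satisfies (H2) and (H3). Their constants are not optimized, and we have not studied their numerical performance.

\appendix
\section{Proof of Theorem \ref{thm1}}
By (H1) and (H3), the eigenvalues of every $\Sig^{(k)}$ lie in $[1/(2M),2M]$. Let $\mathcal E_S$ be the event that $\widetilde\Sig_{SS}$ is invertible and $\max_k\|\Gamma^{(k)}-I\|\le\bar h$. The pilot is independent of the first four folds, and moments of the estimators are taken conditionally on it.

\subsection{Three useful lemmas}
\begin{lemma}[Variance of the $U$-statistic]\label{lem-U}
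Let $W_1,\dots,W_N$ be independent sample covariance matrices, each based on $g$ observations from $N(0,\Gamma)$ on $\R^d$, where $\|I-\Gamma\|\le1$. For $1\le l\le N$, define $U_l$ by (\ref{eq-U}) with $N$ in place of $J$. Then $\E U_l=(I-\Gamma)^l$, and for unit vectors $u,w$,
\[
\Var(u^\T U_lw)\le C^l\max_{1\le q\le l}\frac{(d+2q)^{q-1}}{(Ng)^q}.
\]
If $\Gamma=I$, the maximum can be replaced by its term $q=l$.
\end{lemma}

\begin{lemma}[Pilot, bias and variance]\label{lem-bv}
Let $|S|\le d$ and $t\ge1$.

(i) The event $\mathcal E_S$ has probability at least $1-2e^{-t}$ if pilot (a) uses at least $CJ^2(d+t)/h^2$ observations. The same holds for $\bar h=4h\le1/2$ and a pilot that pools any fixed collection of at least $C(d+t)/h^2$ auxiliary observations.

(ii) Let $5J\le m\le d$. On $\mathcal E_S$, we have $\|\E\widehat\Omega^{(k)}-(\Sig^{(k)}_{SS})^{-1}\|\le C\bar\theta^{J+1}$, and each entry of $\widehat\Omega^{(k)}$ has variance at most $C_1^Jm^{-1}(d/m)^{J-1}$. If $q_{J_0}$ is used with $1\le J_0\le J$, both bounds hold with $J_0$ in place of $J$.
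\end{lemma}

\begin{lemma}[Clipped means]\label{lem-clip}
Let $Y_1,\dots,Y_K$ be independent with $|\E Y_k|\le\tau/2$. With probability at least $1-2e^{-t}$,
\[
\big|\av{[Y_k]_\tau}-\av{\E Y_k}\big|\le\av{\Var Y_k}/\tau+3\tau t/K .
\]
\end{lemma}

\subsection{Proof of Theorem \ref{thm1}}
We prove a statement about one test, which is used again later. Fix $S\ni i,j$ with $|S|\le d$. Let $\omega(S)$ be the strength computed from the entries $[(\Sig^{(k)}_{SS})^{-1}]_{ij}$. We claim that if $K\ge3C_2^2t(v/\kappa^2)^r$, then on $\mathcal E_S$, with conditional probability at least $1-2e^{-t}$,
\begin{equation}\label{eq-test}
\text{the test accepts if }\omega(S)\le\kappa/8\text{ and rejects if }\omega(S)\ge7\kappa/8 .
\end{equation}

Put $\mu_k=\E\widehat\Omega^{(k)}_{ij}$, so that $\E Y_k=\mu_k^r$. By Lemma \ref{lem-bv} and the choice of $C_0$, $\mu_k$ is within $\kappa/8$ of $[(\Sig^{(k)}_{SS})^{-1}]_{ij}$. Hence $|\av{\mu_k^r}|\le(\kappa/4)^r$ in the first case of (\ref{eq-test}), and $|\av{\mu_k^r}|\ge(3\kappa/4)^r$ in the second.

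Since $v\ge1/m\ge\kappa$, we have $\tau\ge C_2$. Take $C_2\ge2(2M+1)^2\ge50$, so that Lemma \ref{lem-clip} applies. The variance of $Y_k$ is at most $v$ if $r=1$, and at most $2v\mu_k^2+v^2$ if $r=2$. In both cases the lemma gives
\[
\big|\av{[Y_k]_\tau}-\av{\mu_k^r}\big|\le\frac2{C_2}\big(|\av{\mu_k^r}|+\kappa^r\big),
\]
and (\ref{eq-test}) follows.

For $S=S_i\cup S_j$, (\ref{eq-local}) gives $\omega(S)=\omega_r(i,j)$, which is zero when $\Omega_{ij}=0$. Also $v\le C^J/m_J$. Take $t=8\log p$ and apply a union bound to $\mathcal E_S$ and (\ref{eq-test}) over all pairs. \qed

\subsection{Proofs of the lemmas}
\begin{proof}[Proof of Lemma \ref{lem-U}]
The mean follows from independence. Write $I-W_b=(I-\Gamma)-\Xi_b$ and expand the products. Then $u^\T(U_l-\E U_l)w$ is a sum of $2^l-1$ terms $\pm Z$ of the form
\[
Z=\frac1{(N)_q}\sum_{b_1,\dots,b_q\ \rm distinct}\psi(b_1,\dots,b_q),\qquad\psi(b_1,\dots,b_q)=u^\T A_0\Xi_{b_1}A_1\cdots\Xi_{b_q}A_qw .
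\]
Here $1\le q\le l$, and the $A_i$ are powers of $I-\Gamma$. If $\Gamma=I$, only the term with $q=l$ is nonzero. Tuples with different underlying sets are uncorrelated, so
\[
\E Z^2=\frac1{(N)_q}\sum_{\pi}\E\big[\psi(1,\dots,q)\,\psi(\pi(1),\dots,\pi(q))\big],
\]
where $\pi$ runs over permutations. Each $\Xi_b$ occurs once in each factor, and
\[
\E[\Xi_{\alpha\beta}\Xi_{\gamma\delta}]=(\Gamma_{\alpha\gamma}\Gamma_{\beta\delta}+\Gamma_{\alpha\delta}\Gamma_{\beta\gamma})/g .
\]
The sum over $\pi$ is therefore $g^{-q}$ times a sum of $2^qq!$ diagrams. Each diagram identifies the $2q$ index slots of the $\Xi$'s in the second factor with those in the first.

In each factor, $A_1,\dots,A_{q-1}$ pair up the inner slots. Pair the two outer slots as well. This gives two perfect matchings of the $2q$ slots: a fixed matching $\mu_0$ from the first factor and a matching $\mu$ from the second. Let $c(\mu)$ be the number of cycles in $\mu_0\cup\mu$. The value of a diagram is a product of two bilinear forms in $u,w$ and of one trace for each cycle that contains no outer pair. It contains $2q$ factors $\Gamma$, and $\|\Gamma\|\le2$. Its absolute value is thus at most $4^qd^{c(\mu)-1}$.

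A diagram is determined by $\mu$ and by the slot at which the second factor starts, because the remaining order is found by alternately crossing a $\Xi$ and following $\mu$. So each $\mu$ arises at most $2q$ times. By Wick's formula, $\sum_\mu d^{c(\mu)}=\E(\chi_d^2)^q=d(d+2)\cdots(d+2q-2)$. Hence
\[
\E Z^2\le\frac{2q\,4^q(d+2q)^{q-1}}{g^q(N)_q}.
\]
The result follows from $(N)_q\ge(N/e)^q$ and Minkowski's inequality.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem-bv}]
(i) Let $\epsilon\le1$ and suppose that the pilot uses at least $C(d+t)/\epsilon^2$ observations. Bernstein's inequality on a $1/4$-net of the sphere, of size at most $9^d$, shows that
\[
\|\Sig_{SS}^{-1/2}(\widetilde\Sig-\E\widetilde\Sig)_{SS}\Sig_{SS}^{-1/2}\|\le\epsilon
\]
with probability at least $1-2e^{-t}$. For pilot (a), take $\epsilon=h/(4J)$. The eigenvalues of $\Gamma^{(k)}$ then lie in $[\frac{1-h}{1+\epsilon},\frac{1+h}{1-\epsilon}]$, hence within $h+2\epsilon=\bar h$ of one. For a pooled pilot, take $\epsilon=h$. They then lie in $[\frac{1-h}{1+2h},\frac{1+h}{1-2h}]$, hence within $4h$ of one.

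(ii) On $\mathcal E_S$ we have $\|\widetilde\Sig_{SS}^{-1}\|\le4M$. Since $T_{J+1}(1/\bar h)\ge\bar\theta^{-(J+1)}/2$, (\ref{eq-cheb}) gives $|q_J(x)-(1-x)^{-1}|\le8\bar\theta^{J+1}$ for $|x|\le\bar h$. This proves the bias bound.

The absolute values of the coefficients of $T_{J+1}$ sum to at most $3^{J+1}$, and $\bar\theta\le\bar h$. The $a_l$ are partial sums of the coefficients of $1-T_{J+1}(x/\bar h)/T_{J+1}(1/\bar h)$, so $|a_l|\le C^J$. Apply Lemma \ref{lem-U} with $N=J$, $Ng\ge m/10$ and $d+2q\le2d$. The argument for $q_{J_0}$ is identical.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem-clip}]
Let $\sigma^2=\av{\Var Y_k}$. We have
\[
|Y_k-[Y_k]_\tau|\le(|Y_k-\E Y_k|-\tau/2)_+\le(Y_k-\E Y_k)^2/(2\tau),
\]
so the bias is at most $\sigma^2/(2\tau)$. Clipping does not increase variance. Bernstein's inequality bounds the deviation from the mean by $(2\sigma^2t/K)^{1/2}+2\tau t/K\le\sigma^2/(2\tau)+3\tau t/K$.
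\end{proof}

\section{Proof of Theorem \ref{thm2}}
Take $t=8d\log p$. There are at most $p^{2d+2}$ choices of a set $S$ with $|S|\le d$ and two nodes. Three events of failure probability $2e^{-t}$ can therefore be imposed for every such choice, at total cost at most $p^{-4}$. In both parts the assumptions allow us to impose $\mathcal E_S$ and (\ref{eq-test}), because $v\le C^J/m_J$ in (i) and $v\le(CL)^J/m_J$ in (ii).

\underline{Part (i)}. If $\Omega_{ij}=0$, take $A=\supp(\Omega_i)$. By (\ref{eq-local}), $\omega(S)=0$ for every $B$, so the pair is not reported. If $\omega_r(i,j)\ge\kappa$, then for any $A$ the choice $B=\supp(\Omega_i)$ gives $\omega(S)\ge\kappa$, so the pair is reported.

\underline{Part (ii)}. We combine the usual analysis of forward selection \citep{SSZ} with an $\ell_2$ bound on the bias. Fix $i$ and $S\ni i$, and let $\mathcal N=\supp(\Omega_i)$. Let $w_k$ be $(\Sig^{(k)}_{SS})^{-1}e_i$, extended by zeros. Put $g_k=e_i-\Sig^{(k)}w_k$ and
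\[
\delta_{i,k}(S)=\min_{\supp(w)\subseteq S}(w-\Omega_i^{(k)})^\T\Sig^{(k)}(w-\Omega^{(k)}_i)=\Omega^{(k)}_{ii}-[(\Sig^{(k)}_{SS})^{-1}]_{ii}.
\]
The minimum is attained at $w_k$. It is at most $2M$ and is nonincreasing in $S$.

The vector $g_k$ vanishes on $S$, and $\Omega_i^{(k)}-w_k$ is supported on $\mathcal N\cup S$. Hence
\[
\delta_{i,k}(S)=(\Omega_i^{(k)}-w_k)^\T g_k\le\{2M\delta_{i,k}(S)\}^{1/2}\|g_{k,\mathcal N\setminus S}\| .
\]
This gives the first inequality below. The second follows by trying $w=w_k+g_{k,B}/(2M)$:
\begin{equation}\label{eq-greedy}
\|g_{k,\mathcal N\setminus S}\|^2\ge\frac{\delta_{i,k}(S)}{2M},\qquad\delta_{i,k}(S\cup B)\le\delta_{i,k}(S)-\frac{\|g_{k,B}\|^2}{2M}.
\end{equation}

For $l\notin S$ we have $\E Y_{k,l}=\tilde g_{k,l}^2$, where $\tilde g_k=-\Sig^{(k)}_{S^cS}\E\widehat\Omega_i^{(k)}$. By Lemma \ref{lem-bv},
\[
\|\tilde g_k-g_{k,S^c}\|\le\beta:=C\bar\theta^{J_0+1}.
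\]
Each factor of $Y_{k,l}$ has second moment at most $12M^2\E\|\widehat\Omega_i^{(k)}\|^2\le V$, so $\E Y_{k,l}^2\le V^2$. If $K\ge12V^2t/\xi^2$, Lemma \ref{lem-clip} lets us impose the third event, $|\widehat G_l-\av{\tilde g_{k,l}^2}|\le\xi$. The assumed bound on $K$ implies this requirement, because $V^2\le(CL)^{2J}s^2/m_J^r$ for both values of $r$.

Let $B$ be the set added in Step 2. Compare it with a subset of $S^c$ of the same size that contains $\mathcal N\setminus S$. Minkowski's inequality and (\ref{eq-greedy}) give
\[
\av{\|g_{k,B}\|^2}^{1/2}\ge\{\av{\delta_{i,k}(S)}/(2M)\}^{1/2}-2\beta-(2s\xi)^{1/2}.
\]
Put $\epsilon=\kappa^r/(128M)$. Since $2J_0+2\ge r(J+1)$, large $C_0$ and $C_5$ ensure $2\beta+(2s\xi)^{1/2}\le\{\epsilon/(8M)\}^{1/2}$. While $\av{\delta_{i,k}(S)}\ge\epsilon$, each round therefore multiplies $\av{\delta_{i,k}(S)}$ by at most $1-1/(16M^2)$. After $R$ rounds, $\av{\delta_{i,k}(\widehat S_i)}\le\epsilon$.

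Now let $S=\widehat S_i\cup\widehat S_j$. By the Schur complement formula, $\Omega^{(k)}_{SS}-(\Sig^{(k)}_{SS})^{-1}$ is positive semidefinite. Its $(i,j)$ entry $\epsilon_k$ thus satisfies $\epsilon_k^2\le\delta_{i,k}(\widehat S_i)\delta_{j,k}(\widehat S_j)$. It follows that $\av{|\epsilon_k|}\le\epsilon$ and $\av{\epsilon_k^2}\le2M\epsilon$. For either $r$, this gives $|\omega(S)-\omega_r(i,j)|\le\kappa/8$, and (\ref{eq-test}) proves success.

The algorithm examines $O(p^2)$ distinct sets. Each costs $K2^J$ times a polynomial in $p$, and $2^J\le K$. \qed

\section{Proofs of the minimax lower bound and its corollaries}
\subsection{A transform}
Both lower bounds in this paper concern a centered Gaussian vector $(x,y,z)\in\R\times\R\times\R^{s-2}$ with covariance $\Gamma$, in which $x$ and $y$ are uncorrelated and have variance one. Write $(X,Y,Z)$ for $m$ independent copies, arranged in rows. In each study, $Z$ is multiplied on the right by an independent Haar orthogonal matrix.

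The rotation changes neither the spectrum of $\Gamma$ nor the $(x,y)$ entry of its inverse. Given $O=(X,Y,ZZ^\T)$, the law of the rotated data does not depend on $\Gamma$. It therefore suffices to compare laws of $O$. A finite signed measure on the range of $O$ is determined by the integrals of
\[
\mathsf e(O)=\exp\{-\tfrac12\Tr(TZZ^\T)+\mathrm iu^\T X+\mathrm iw^\T Y\},\qquad T\succeq0,\quad u,w\in\R^m .
\]
Tilting one observation by $e^{-t\|z\|^2/2}$ changes the covariance of $(x,y)$ to $I_2-F(t)$, where
\[
F(t)=t\,\Gamma_{(x,y),z}(I+t\Gamma_{zz})^{-1}\Gamma_{z,(x,y)}.
\]
Diagonalizing $T$ then gives
\begin{equation}\label{eq-transform}
\E\,\mathsf e(O)=\phi(T,u,w)\exp\{u^\T F_{12}(T)w\}\prod_{\lambda}\det(I+\lambda T)^{-1/2}.
\end{equation}
Here $\lambda$ runs over the eigenvalues of $\Gamma_{zz}$, and $\phi$ depends on $\Gamma$ only through $F_{11}$ and $F_{22}$.

The conditional covariance of $(x,y)$ given $z$ is $I_2-F(\infty)$. Consequently
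\begin{equation}\label{eq-entry}
(\Gamma^{-1})_{xy}=F_{12}(\infty)/\det\{I_2-F(\infty)\},\qquad0<\det\{I_2-F(\infty)\}\le1 .
\end{equation}

\subsection{The information in one study}
\begin{lemma}\label{lem-key}
Let $J\ge2$, $s\ge8J$ and $m\le4s$. There are covariance matrices $\Gamma_\rho$, $\rho\in[-1,1]$, of the above form with the following properties.

(i) $\sup_\rho\|\Gamma_\rho-I\|<h$.

(ii) $(\Gamma_\rho^{-1})_{xy}=(-1)^J\rho\,a(\rho)$, where $a(\rho)\ge\theta^J/2$.

(iii) Let $P_\rho$ be the law of $O$ and let $0<\rho_0\le1$. Let $Q$ be the mixture of $P_\rho$ with $\rho$ uniform on $[0,\rho_0]$ if $r=1$, and uniform on $[-\rho_0,\rho_0]$ if $r=2$. Then
\[
\chi^2(P_0\,\|\,Q)\le\Big\{C^J\rho_0^2h^{2J}m\Big(\frac{m+J}s\Big)^{J-1}\Big\}^r .
\]
\end{lemma}

\begin{proof}
The construction matches low-order moments, as is usual for lower bounds that are dual to polynomial approximation \citep{CL11}. It uses tridiagonal matrices, whose inverses decay at the extremal rate $\theta$ of \citet{DMS}.

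\underline{Step 1: a hidden path}. Let $\ell=J-1$. Let $A$ be $h/2$ times the adjacency matrix of the path on $\ell$ vertices, and let $B=I+A$. Write $B=\sum_l\lambda_lb_lb_l^\T$ for its spectral decomposition. The vector $z$ begins with two independent blocks $z',z''\sim N(0,B)$, with
\[
\Cov(z',x)=\tfrac h2e_1,\quad\Cov(z'',x)=0,\quad\Cov(z',y)=\rho\tfrac h2e_\ell,\quad\Cov(z'',y)=\sqrt{1-\rho^2}\,\tfrac h2e_\ell .
\]
The other coordinates of $z$ are independent of these variables and of each other. They include two \emph{reservoirs}. Each reservoir has $n_1=\lfloor s/8\rfloor$ coordinates of variance one and, for each $l\le\ell$, a further $n_2=\lfloor s/(8\ell)\rfloor$ coordinates of variance $\lambda_l$. This uses at most $2J+s/2\le s$ coordinates. The remaining ones have variance one.

In the order $x,(z'_1,z''_1),\dots,(z'_\ell,z''_\ell),y$, the corresponding part of $\Gamma_\rho-I$ is block tridiagonal. Its diagonal blocks vanish and its off-diagonal blocks have norm $h/2$. So its norm is at most $h\cos\{\pi/(J+2)\}$. The same bound holds for $|\lambda_l-1|$, which proves (i).

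The functions $F_{11}$ and $F_{22}$ do not depend on $\rho$, and $F_{12}=\rho f$ with $f(t)=(h/2)^2\,t\,e_1^\T(I+tB)^{-1}e_\ell$. Thus (\ref{eq-transform}) gives
\begin{equation}\label{eq-exp}
\varphi(\rho):=\E_\rho\,\mathsf e(O)=\varphi(0)\exp\{\rho\,u^\T f(T)w\}.
\end{equation}
We have $f(\infty)=(-h/2)^J/\det B$. With $\alpha_\pm=(1\pm\sqrt{1-h^2})/2$, the recursion for tridiagonal determinants gives $\det B=(\alpha_+^J-\alpha_-^J)/\sqrt{1-h^2}\le2\alpha_+^J$. Since $h/(2\alpha_+)=\theta$, (ii) follows from (\ref{eq-entry}).

\underline{Step 2: factoring $f$}. Put $\hat t=t/(1+t)$, so that $I+tB=(1+t)(I+\hat tA)$. Because $e_1^\T A^qe_\ell=0$ for $q<\ell-1$,
\begin{equation}\label{eq-f}
f(t)=\hat t^{\,\ell}\,\frac{h^2}4e_1^\T(-A)^{\ell-1}(I+\hat tA)^{-1}e_\ell=\hat t^{\,\ell}\sum_lf_l\Big(\frac1{\lambda_l}+\frac{1-1/\lambda_l}{1+\lambda_lt}\Big).
\end{equation}
Here $f_l=(h^2/4)(1-\lambda_l)^{\ell-1}b_{l,1}b_{l,\ell}$, and $\sum_l|f_l|\le h^J$.

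\underline{Step 3: a weight that differentiates in $\rho$}. The columns of $Z$ in one reservoir are independent vectors in $\R^m$. Treat its $n_1$ columns $\eta_b$ of variance one as observations, and let $U$ be the statistic $U_\ell$ of Lemma \ref{lem-U} with $W_b=\eta_b\eta_b^\T$. Let $V_l$ be the average of $\zeta\zeta^\T/\lambda_l$ over its $n_2$ columns $\zeta$ assigned to $\lambda_l$. Put
\[
G=\sum_lf_l\{\lambda_l^{-1}I+(1-\lambda_l^{-1})V_l\}.
\]
Tilting by $\exp\{-\Tr(TZZ^\T)/2\}$ keeps these columns independent, and it changes a covariance $\lambda I$ to $\lambda(I+\lambda T)^{-1}$. Under the tilt, $U$ has mean $\{T(I+T)^{-1}\}^\ell$ and $V_l$ has mean $(I+\lambda_lT)^{-1}$. By (\ref{eq-f}), the tilted mean of $UG$ is $f(T)$.

Since $\Gamma_\rho\succeq I/2$, we may write $X=X^\circ+\varepsilon_1+\varepsilon_2$ and $Y=Y^\circ+\varepsilon'_1+\varepsilon'_2$. The four noise vectors are i.i.d.\ $N(0,I_m/4)$ and independent of $(X^\circ,Y^\circ,Z)$. Each satisfies $\E[\varepsilon e^{\mathrm iu^\T\varepsilon}]=(\mathrm iu/4)\E e^{\mathrm iu^\T\varepsilon}$. For $a=1,2$, let $H_a=-16\,\varepsilon_a^\T UG\varepsilon'_a$, with $U$ and $G$ computed from reservoir $a$. Then $H_1$ and $H_2$ are i.i.d., and their law does not depend on $\rho$. The function $\mathsf e(O)$ factors over the independent pieces, so (\ref{eq-exp}) yields
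\begin{equation}\label{eq-deriv}
\E_\rho[H_1\cdots H_r\,\mathsf e(O)]=\{u^\T f(T)w\}^r\varphi(\rho)=\varphi^{(r)}(\rho).
\end{equation}

Lemma \ref{lem-U}, applied to each entry in dimension $m$ with $n_1$ observations, gives
\[
\E\|U\|_F^2\le C^\ell m^2(m+2\ell)^{\ell-1}/s^\ell .
\]
Moreover $\E V_l^2=\{1+(m+1)/n_2\}I\preceq CJ\,I$, and $G$ is independent of $U$. By Minkowski's inequality,
\begin{equation}\label{eq-H}
\E H_1^2=16\,\E\|UG\|_F^2\le CJh^{2J}\,\E\|U\|_F^2\le C^Jh^{2J}m\{(m+J)/s\}^{J-1}.
\end{equation}

\underline{Step 4: the likelihood ratio}. Let $\rho$ have the uniform law in (iii), and put $\pi(\rho)=(\rho_0-|\rho|)^r/r!$. Integration by parts gives
\[
\varphi(0)=\E[\varphi(\rho)-\pi(\rho)\varphi^{(r)}(\rho)].
\]
For $r=2$, the boundary terms in $\varphi'(0)$ from the two half-intervals cancel. By (\ref{eq-deriv}) and uniqueness of the transform,
\[
\frac{dP_0}{dQ}(O)=1-\E[\pi(\rho)H_1\cdots H_r\mid O].
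\]
Jensen's inequality gives $\chi^2(P_0\|Q)\le(\rho_0^2\,\E H_1^2)^r$, and (\ref{eq-H}) proves (iii).
\end{proof}

\subsection{Proof of Theorem \ref{thm3}}
Form $N=\lfloor p/s\rfloor\ge16$ disjoint blocks of $s$ nodes, and leave the other nodes isolated with variance one. The blocks serve as candidate neighborhoods. Let $\rho_0=8\kappa/\theta^J\le1$. Since $h\le2\theta$, Lemma \ref{lem-key} gives
\begin{equation}\label{eq-chi}
\chi^2:=\chi^2(P_0\|Q)\le\big[C^Jm\{(m+J)/s\}^{J-1}\kappa^2\big]^r .
\end{equation}

Under hypothesis $b\in\{1,\dots,N\}$, each $\Sig^{(k)}$ is block diagonal, with independently rotated blocks $\Gamma_\rho$. In block $b$, $\rho=0$ in every study. In the other blocks, $\rho$ is drawn as in the definition of $Q$, independently over blocks and studies. The target is $\Omega=I+\epsilon A^{(b)}$, where $A^{(b)}$ is the adjacency matrix of the $N$ cliques with the pair $(x,y)$ of block $b$ removed. For small $\epsilon>0$, parts (i) and (ii) of Lemma \ref{lem-key} place all these models in $\mathbb H(s,h)$.

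In a block other than $b$, the pair $(x,y)$ has strength at least $\theta^J\av{|\rho_k|}/2$. By Hoeffding's inequality, this is at least $\kappa$ except with probability $e^{-K/8}$. So outside an event of probability $Ne^{-K/8}\le1/16$, a successful procedure identifies $b$ as the only block whose pair is not reported.

Take as reference the law in which all blocks follow $Q$ and the target is $N(0,I)$. The Kullback--Leibler divergence of each hypothesis from it is at most $K\chi^2+o(1)$ as $\epsilon\to0$. The assumption on $K$ gives $K\chi^2\le\frac14\log N$. By Fano's inequality, a uniformly chosen $b$ is identified with probability at most
\[
\frac{K\chi^2+\log2+o(1)}{\log N}\le\frac12+o(1).
\]
The average success probability is therefore below $0.6$ for small $\epsilon$. \qed

\subsection{Proofs of the corollaries and of Remark \ref{rem}}
\begin{proof}[Proof of Corollary \ref{cor1}]
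For suitable $c_J$ and $C_J$, the assumptions imply $h\le1/8$ and $C_0(4h)^{J+1}\le\kappa\le\theta^J/8$. Use pilot (b). We have $m_J\kappa^2\le m\kappa^2\le1/s$ and $\kappa^2\le h^2/s$. The bound on $K$ in Theorem \ref{thm1} thus implies $n_{\mathcal A}\ge Cs\log p/h^2$, which is Condition \ref{cond} at level $s\log p$. Theorems \ref{thm1} and \ref{thm2}(i) give the upper bounds.

For the lower bound, note that $m+J\le2m$ and $\log(p/s)\ge\frac12\log p$. The right endpoint in Theorem \ref{thm3} is then at least a constant times $\log p/(m_J\kappa^2)^r\ge s\log p$. For large $s$, its integer part exceeds $16\log p$, and the theorem applies.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor2}]
For the upper bounds, use pilot (a) and the least $J$ with $C_0e^2\theta^{J+1}\le\kappa$. For the lower bound, use the largest $J$ with $\kappa\le\theta^J/8$. Both equal $b\log s/\arccosh(1/h)+O(1)$. For large $s$ we have $5J\le m$, and Condition \ref{cond} holds at level $sL\log p$.

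The logarithms of the bounds in Theorems \ref{thm2}(i) and \ref{thm3} are both $rJ\log(s/m)+O(\log s)$. If the range in Theorem \ref{thm3} contains no integer, this quantity is at most $O(\log s)$ and the lower bound is trivial. Theorem \ref{thm2}(ii) adds $O(J\log L)=O(\log s\log\log s)$.
\end{proof}

\begin{proof}[Proof of Remark \ref{rem}]
Use one block of the above construction, with $s'=\lfloor s/3\rfloor$ in place of $s$ and $s'\kappa$ in place of $\kappa$. Adjoin $s'-1$ independent standard normal variables to $x$, and rotate so that $x$ becomes the normalized sum of $s'$ coordinates. Do the same for $y$. Each of the $s'^2$ cross pairs then has precision entry $(\Gamma_\rho^{-1})_{xy}/s'$. The target is $I+\epsilon A$, where $A$ is the adjacency matrix of the clique on the enlarged block, with the cross pairs removed under $P_0$. This block has at most $9s'^2/2$ pairs.

Let $\mathcal R$ be the event that at least half of the cross pairs are reported. Under $P_0$, $\mathcal R$ forces a false discovery proportion of at least $1/9$, so it has probability at most $0.09$. Under $Q$, when the cross pairs have strength at least $\kappa$, the complement of $\mathcal R$ forces a missed proportion of at least $1/9$. So $\mathcal R$ has probability at least $0.91-e^{-K/8}>0.77$. Pinsker's inequality with $\epsilon\to0$ gives $K\chi^2\ge1/2$. Now apply (\ref{eq-chi}) with $s'$, $s'\kappa$ and $J=(b-1)\log s/\arccosh(1/h)+O(1)$.
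\end{proof}

\section{Proof of Theorem \ref{thm4}}
\subsection{Upper bound}
We estimate the squared entry multiplied by an unknown positive weight, and arrange for that weight to be nearly constant.

Let $d=3s$ and $t=8d\log p$. Pool the first $K_0=\lceil Ct/h^2\rceil$ studies to form a pilot with $\bar h=4h\le1/8$. By Lemma \ref{lem-bv}(i), we may impose $\mathcal E_S$ for all $|S|\le d$. Only the other studies are used below. If $K\ge CK_0/\kappa^2$, a pair with $\omega_2(i,j)\ge\kappa$ has mean squared entry at least $\kappa^2/2$ over these studies.

Fix $S\ni i,j$ and a study $k$. Let $x_1,\dots,x_m\sim N(0,\Gamma^{(k)})$ be its whitened observations. Put $B=I-\Gamma^{(k)}$, $u=\widetilde\Sig_{SS}^{-1/2}e_i$ and $w=\widetilde\Sig_{SS}^{-1/2}e_j$. For complex $z$ near zero, define
\[
\phi_z(x)=(1-z)^{-|S|/2}\exp\Big\{-\frac{z\|x\|^2}{2(1-z)}\Big\},\qquad\psi_z(x)=\frac{u^\T w}{1-z}-\frac{z\,(u^\T x)(w^\T x)}{(1-z)^2}.
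\]
Gaussian integration gives
\[
\E\phi_z=\det(I-zB)^{-1/2},\qquad\E[xx^\T\phi_z]=(1-z)(I-B)(I-zB)^{-1}\E\phi_z .
\]
It follows that $\E[\psi_z\phi_z]=u^\T(I-zB)^{-1}w\;\E\phi_z$.

Let $\alpha_1,\dots,\alpha_m$ be the roots of $\alpha^m-m\alpha+m-1$, where $\alpha_1=\alpha_2=1$ is its double root. All roots satisfy $|\alpha_a|\le2$, since $y^m>my+m-1$ for $y>2$ and $m\ge3$. By Newton's identities, $\sum_a\alpha_a^l=0$ for $1\le l\le m-2$. The statistic $\Phi(z)=\psi_z(x_1)\psi_z(x_2)\prod_a\phi_{\alpha_az}(x_a)$ therefore has mean
\[
f(z)=\{u^\T(I-zB)^{-1}w\}^2e^{\Lambda(z)},\qquad\Lambda(z)=\frac12\sum_{l\ge m-1}\frac{z^l}l\Tr(B^l)\sum_a\alpha_a^l .
\]
The function $f$ is analytic on $|z|\le2$, where $|\Lambda(z)|\le D:=2d(16h)^{m-1}$. Also $\Lambda(1)$ is real, and $f(1)=[(\Sig^{(k)}_{SS})^{-1}]_{ij}^2\,e^{\Lambda(1)}$.

Let $Y_k$ be the sum of the Taylor coefficients of $\Phi$ of orders $0,\dots,N$. On the circle $|z|=z_0:=1/(100md)$,
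\[
\prod_a|\phi_{\alpha_az}(x_a)|\le C\exp\Big(2z_0\sum_a\|x_a\|^2\Big).
\]
The right side has bounded fourth moment, so $\E|\Phi(z)|^2\le C$ on this circle. Cauchy's formula and Fubini's theorem show that $\E Y_k$ is the corresponding sum of coefficients of $f$. They also give $\E Y_k^2\le\sigma^2:=C(100md)^{2N}$. Cauchy's estimate on $|z|=2$ gives $|\E Y_k-f(1)|\le Ce^D2^{-N}$. For $N=\lceil C\{D+\log(1/\kappa)\}\rceil$, this bias is at most $\xi:=e^{-D}\kappa^2/16$.

Clip at $\tau=2\sigma^2/\xi$, and suppose that $K-K_0\ge12\sigma^2t/\xi^2$. By Lemma \ref{lem-clip} and a union bound, all clipped means are within $2\xi$ of the corresponding averages of $f(1)$. The total failure probability, including the pilot, is at most $p^{-4}$. For $S\supseteq\supp(\Omega_i)$, the average of $f(1)$ is zero if $\Omega_{ij}=0$, and it is at least $8\xi$ if $\omega_2(i,j)\ge\kappa$. The exhaustive rule with threshold $4\xi$ then succeeds, as in Theorem \ref{thm2}(i). Taking logarithms in the two requirements on $K$ proves (i). \qed

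\subsection{Lower bound}
The claim is trivial if $s<12m$, so assume $s\ge12m$. We construct signed priors whose mixtures vanish exactly, and then chain them so that almost all negative mass cancels.

\underline{Step 1: an identity for $m\times m$ matrices}. For $l=0,\dots,m$, put
\[
\beta_l=1+\frac{hl}{2m},\qquad\lambda_l=\frac1{\beta_l},\qquad\gamma_l=\frac{\beta_l^m}{\prod_{i\ne l}(\beta_l-\beta_i)},\qquad D_l(T)=\prod_{i\ne l}\det(I+\lambda_iT)^{-1}.
\]
The sum $\sum_l\gamma_l$ is the $m$-th divided difference of $\beta^m$, so it equals one. The signs of the $\gamma_l$ alternate, and $\sum_l|\gamma_l|\le(5m/h)^m/m!\le(5e/h)^m$.

The adjugate of $\beta I+T$ is a polynomial of degree $m-1$ in $\beta$, so its $m$-th divided difference vanishes. Multiplying that difference by $T/\prod_i\det(I+\lambda_iT)$ gives
\begin{equation}\label{eq-adj}
\sum_l\gamma_lD_l(T)\,\lambda_lT(I+\lambda_lT)^{-1}=0 .
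\end{equation}

\underline{Step 2: the models}. Let $a=h/(4\sqrt{m+1})$ and $\rho=(\rho_0,\dots,\rho_m)\in[-1,1]^{m+1}$. The coordinates of $z$ are independent. For each $l$, two of them, $z'_l$ and $z''_l$, have variance $\lambda_l$. The only nonzero covariances with $x$ and $y$ are
\[
\Cov(x,z'_l)=a\sqrt{\lambda_l},\qquad\Cov(y,z'_l)=a\rho_l\sqrt{\lambda_l},\qquad\Cov(y,z''_l)=a\sqrt{\lambda_l(1-\rho_l^2)} .
\]
There are also $R=\lfloor(s-2m-4)/(2m)\rfloor\ge s/(8m)$ \emph{cells}, each with $2m$ coordinates. A cell in state $l$ has each variance $\lambda_i$, $i\ne l$, twice. Any remaining coordinates have variance one. Always $\|\Gamma-I\|\le h/2+\sqrt2h/4<h$.

Here $F_{11}$ and $F_{22}$ do not depend on $\rho$ or on the states, and $F_{12}(t)=a^2\sum_l\rho_l\lambda_lt/(1+\lambda_lt)$. Put $\sigma=\sum_l\rho_l$. By (\ref{eq-entry}), $(\Gamma^{-1})_{xy}$ is zero if $\sigma=0$, and it is at least $a^2\sigma$ if $\sigma\ge0$.

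Fix the states of all cells but one, and let $\varphi_l(\rho)$ be the transform when that cell is in state $l$. The cell contributes the factor $D_l(T)$ to (\ref{eq-transform}). So (\ref{eq-adj}) gives
\begin{equation}\label{eq-div}
\sum_l\gamma_l\,\partial\varphi_l/\partial\rho_l=0 .
\end{equation}

\underline{Step 3: signed priors with zero mixture}. Let $\gamma_+$ and $\gamma_-$ be the total masses of the positive and negative parts of $(\gamma_l)$, so that $\gamma_+-\gamma_-=1$. Let $\pi_+$ and $\pi_-$ be these parts, normalized to probability distributions on the states. Put $\eta=1/(4\gamma_+)$.

Use the coordinates $(\sigma,\rho_1,\dots,\rho_m)$. In them, $\partial/\partial\rho_0$ becomes $\partial_\sigma$, and $\partial/\partial\rho_l$ becomes $\partial_\sigma+\partial_l$ for $l\ge1$. On the half-space $\sigma\ge0$, let
\[
\Psi=\Big(1-\sigma/\eta-\sum_{l\ge1}|\rho_l|\Big)_+ .
\]
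On the support of $\Psi$, all $|\rho_l|\le1$. Let $\nu$ be the uniform law on this support, and let $\mu$ be its image under setting $\sigma$ to zero. Put $\nu_0=\nu$ and $\nu_l=(1+\eta\,\mathrm{sign}\,\rho_l)\nu$ for $l\ge1$. By symmetry, each $\nu_l$ is a probability measure under which $\sigma/\eta\sim\mathrm{Beta}(1,m+1)$.

Multiply (\ref{eq-div}) by $\Psi$ and integrate by parts over $\sigma\ge0$. The fiber of the support above $(\rho_1,\dots,\rho_m)$ has length $\eta\Psi|_{\sigma=0}$, so the boundary term is an integral against $\mu$. We obtain
\begin{equation}\label{eq-zero}
\sum_l\gamma_l\int\varphi_l\,d\nu_l=\sum_l\gamma_l\int\varphi_l\,d\mu .
\end{equation}
For $q=0,\dots,R-1$, define signed priors of total mass one on the states and $\rho$ by
\[
\mathsf A_q=\sum_l\gamma_l\,\pi_-^{\otimes q}\otimes\delta_l\otimes\pi_+^{\otimes(R-q-1)}\otimes\nu_l ,
\]
where $\delta_l$ is the point mass at state $l$. Define $\mathsf N_q$ in the same way with $\mu$ in place of $\nu_l$. By (\ref{eq-zero}), $\mathsf A_q$ and $\mathsf N_q$ induce the same signed measure on $O$.

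\underline{Step 4: chaining}. Let $\Pi_q=\pi_-^{\otimes q}\otimes\pi_+^{\otimes(R-q)}$ and
\[
\vartheta=\frac{\gamma_-(1+\eta)}{\gamma_+(1-\eta)}=\frac{(1-4\eta)(1+\eta)}{1-\eta}\le1-\eta .
\]
Since $(1-\eta)\nu\le\nu_l\le(1+\eta)\nu$, we have $\mathsf A_q\ge\gamma_+(1-\eta)(\Pi_q-\vartheta\Pi_{q+1})\otimes\nu$. The same bound holds for $\mathsf N_q$ with $\mu$ in place of $\nu$. These bounds telescope when weighted by $\vartheta^q$. With $\epsilon_R=\gamma_+\vartheta^R$, the measures
\[
\mathsf A=\sum_q\vartheta^q\mathsf A_q+\epsilon_R\,\Pi_R\otimes\nu,\qquad\mathsf N=\sum_q\vartheta^q\mathsf N_q+\epsilon_R\,\Pi_R\otimes\mu
\]
are therefore nonnegative. They have the same total mass, which is at least one. Normalize them to priors. The laws that they induce on one study are within total variation distance $\epsilon_R\le\gamma_+e^{-\eta R}$.

Under $\mathsf N$, $\sigma=0$. Under $\mathsf A$, $\sigma/\eta\sim\mathrm{Beta}(1,m+1)$, so $\sigma\ge\eta/\{20(m+1)\}$ with probability at least $0.95$. Draw the $K$ studies independently. Under $\mathsf A$, Markov's inequality shows that at least half of them satisfy this bound with probability at least $0.9$. The pair $(x,y)$ then has strength at least $a^2\eta/\{40(m+1)\}\ge(ch)^{m+2}\ge\kappa$.

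Choose the two targets arbitrarily close to $I$, as in the proof of Theorem \ref{thm3}. A procedure with success probability $0.9$ reports $(x,y)$ with probability at most $0.1$ under $\mathsf N$ and at least $0.8$ under $\mathsf A$. Hence $K\epsilon_R\ge1/2$, and
\[
\log K\ge\eta R-\log(2\gamma_+)\ge s(ch)^m-Cm\log(1/h).
\]
This proves (ii). \qed

\end{document}
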